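# Structured Prediction without Loss Embeddings: A Universal Comparison Inequality and the Price of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of least-squares structured prediction assumes that the loss has an implicit embedding in a Hilbert space. We replace this assumption by the *learning curve* of the loss: the minimax regret of choosing one output from $m$ independent labels, with no inputs. For every bounded loss, regression weights with mean squared error $e$ are worth $1/e$ such labels, even when some weights are negative, provided that the label distributions they combine overlap. Without overlap, we determine the worst-case price in $d$-dimensional linear models. A loss with learning curve $m^{-\beta}$, $0<\beta\le1$, can always be learned from $n$ examples at rate $(d/n)^{2\beta/(2+\beta)}$, and this exponent cannot be improved. These statements hold up to factors polylogarithmic in $n$ and in a covering number of the label space. A weaker bound holds for arbitrary label spaces.

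## 1 Introduction

In structured prediction the outputs are objects such as rankings, strings or points of a manifold, which cannot be averaged. Ciliberto, Rosasco and Rudi (2020), henceforth CRR, reduce this problem to regression. A linear smoother supplies weights $\alpha_i(x)$, which depend only on the inputs and are often negative. The prediction is
$$
f_n(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\ \sum_{i=1}^n\alpha_i(x)\,\triangle(z,y_i).\tag{1}
$$
Their guarantees require an *Implicit Loss Embedding* (ILE), that is, a factorization $\triangle(z,y)=\langle\psi(z),\varphi(y)\rangle$ through bounded maps into a Hilbert space. The embedding yields a comparison inequality: the excess risk is at most a multiple of the square root of a regression error.

The algorithm never uses the embedding. Which property of the loss, then, makes a reduction to regression possible, and at what rate? One condition is clearly necessary: a good output must be learnable when there are no inputs. This is much weaker than an ILE. It allows rates slower or faster than $m^{-1/2}$, and it includes losses for which empirical risk minimization fails.

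With nonnegative weights, one could try to resample the labels and pass them to an input-free learner. Negative weights rule this out. We show that the input-free problem nevertheless governs structured prediction. Our contributions are the following.

(a) We prove a comparison inequality for arbitrary bounded losses, in which the learning curve replaces the square root (Theorem 5). It requires overlap between label distributions and is optimal for every nontrivial loss, up to logarithmic factors.

(b) We bound the minimax risk of linear models with no overlap condition (Theorem 7). For a polynomial learning curve, accuracy $\delta$ requires between $d$ and $d/\sqrt\delta$ times the input-free sample complexity, up to logarithmic factors.

(c) We show that the factor $1/\sqrt\delta$ is necessary (Theorem 8). In the worst case, the input-free rates $m^{-1}$ and $m^{-1/2}$ become $(d/n)^{2/3}$ and $(d/n)^{2/5}$.

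The results are statistical. The estimators in (a) and (b) come from the minimax theorem, and we make no claim about their running time.

Section 2 fixes the setting and Section 3 develops the method. Section 4 discusses earlier work. The main theorems are in Sections 5 and 6, and open questions are in Section 7. All proofs are in the appendix.

## 2 Problem Setting and Background

The input, label and output spaces $\mathcal X,\mathcal Y,\mathcal Z$ are Polish, and $\triangle:\mathcal Z\times\mathcal Y\to[0,1]$ is continuous. For a finite nonnegative measure $v$ on $\mathcal Y$, put
$$
L(v)=\inf_z\int\triangle(z,y)\,dv(y),\qquad \operatorname{reg}(z,v)=\int\triangle(z,y)\,dv(y)-L(v).
$$
An estimator $\hat f$, possibly randomized, is trained on independent examples from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Its expected excess risk is
$$\mathcal E_\rho(\hat f)=\mathbb E\operatorname{reg}\big(\hat f(x),\rho(\cdot|x)\big),$$
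where $x$ is a fresh input. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Learning without Inputs.** The *learning curve* of the loss is the nonincreasing sequence
$$
\varepsilon(m)=\inf_{\hat z}\ \sup_{p}\ \mathbb E_{y_1,\dots,y_m\sim p}\operatorname{reg}\big(\hat z(y_1,\dots,y_m),p\big),\qquad m\ge0.
$$
Here $\hat z$ ranges over randomized rules and $p$ over all distributions on $\mathcal Y$.

**Linear Models.** Let $V$ be a finite-dimensional space of measurable functions on $\mathcal X$. Write $\rho\in\mathcal P(V)$ if $x\mapsto\rho(E|x)$ belongs to $V$ for every measurable $E\subseteq\mathcal Y$. Thus least squares in $V$ is well specified for every bounded function of the label. The input distribution is arbitrary and unknown. Define
$$
\mathfrak M(n,d)=\sup_{\mathcal X,\ \dim V\le d}\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P(V)}\mathcal E_\rho(\hat f),
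$$
where $\hat f$ uses $n$ examples.

**Size of the Label Space.** Let $\mathcal N_n$ be the least size of a measurable partition of $\mathcal Y$ such that every $\triangle(z,\cdot)$ varies by at most $1/n$ on each cell. Except in Proposition 1, we assume that these numbers are finite, as they are when $\mathcal Y$ and $\mathcal Z$ are compact. We take $n\ge3$ and set
$$
\ell=\log(n\mathcal N_n),\qquad T=\lceil\log_2(2n^2\ell)\rceil .
$$
The notation $\tilde O$ hides powers of $\ell$. For finite label sets, $\ell\le\log(n|\mathcal Y|)$. For a fixed Lipschitz loss on a compact manifold, $\ell=O(\log n)$.

### 2.1 Examples of Learning Curves

- **Embedded losses.** An ILE with $\|\varphi\|\le1$ and $\|\psi\|\le\mathsf c_\triangle$ gives $\varepsilon(m)\le2\mathsf c_\triangle/\sqrt m$.
- **Finite output sets.** Here $\varepsilon(m)\le C\sqrt{\log|\mathcal Z|/m}$, whatever the ILE constant.
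- **Convex losses.** Lipschitz convex losses on a Hilbert ball have $\varepsilon(m)=O(m^{-1/2})$, and strongly convex ones have $\varepsilon(m)=O(m^{-1})$. Uniform convergence can fail for such losses (Shalev-Shwartz et al., 2010), and then no ILE exists.

## 3 A Framework Based on Learning Curves

### 3.1 Motivating Analysis: Decoding over a List

A small change to (1) already handles every learnable loss. Run an input-free learner on each $m$-element subsequence of the first $n$ labels and collect its outputs in a list. Then apply (1) to $n$ further examples, with least-squares weights, minimizing only over the list.

**Proposition 1.** *For every loss, every $d\ge1$ and every $1\le m\le n$,*
$$
\mathfrak M(2n,d)\le\varepsilon(m)+C\sqrt{\frac{dm\log n}{n}} .
$$

Since $\mathfrak M(n,d)\ge\varepsilon(n)$, linear models are learnable exactly when $\varepsilon(m)\to0$. The rate is poor, however, because selecting from the list costs a factor $\delta^{-2}$ at accuracy $\delta$. Sharp rates need a different argument.

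### 3.2 The Comparison Function

**Definition 1.** For $u\ge0$, let
$$
\Gamma(u)=\sup_{m\ge1}\ \varepsilon(m-1)\min\{1,mu\},\qquad \bar\Gamma(u)=\Gamma(u)+u .
$$

The function $\Gamma$ is a regularized form of $u\mapsto\varepsilon(1/u)$. If $\varepsilon(m)\asymp(m+1)^{-\beta}$ with $0<\beta\le1$, then $\Gamma(u)\asymp\bar\Gamma(u)\asymp u^\beta$ on $[0,1]$. Both functions are nondecreasing, and both become nonincreasing when divided by $u$. Consequently,
$$
\bar\Gamma(u')\le(1+u'/u)\,\bar\Gamma(u)\qquad(u>0,\ u'\ge0).\tag{2}
$$

For the rest of this section, $\mathcal Y$ and $\mathcal Z$ are finite; Appendix B.1 reduces the general case to this one. For nonnegative vectors $v,q$, let $z_q$ be an optimal output for $q$, and put
$$D(v,q)=\sum_y\frac{(v(y)-q(y))^2}{v(y)+q(y)},\qquad\text{with }0/0=0.$$

**Lemma 2 (Plug-in).** *If $\|q\|_1\le1$, then $\operatorname{reg}(z_q,v)\le180\,\bar\Gamma(D(v,q))$.*

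This lemma would suffice if we could estimate the conditional distribution in the distance $D$. Doing so costs a factor $|\mathcal Y|$ in sample size. The next two lemmas avoid that cost.

### 3.3 Stable Priors

Let $\theta$ be a parameter with a finitely supported prior. A *message* is any discrete random variable $W$ jointly distributed with $\theta$. For a function $v$ of $\theta$, write $\bar v=\mathbb Ev$ and $v^W=\mathbb E[v\mid W]$. Mutual information is denoted by $I$.

**Lemma 3 (Contraction).** *Let $v(\theta)\ge0$ have total mass at most one. Suppose that each coordinate is either always zero or always at least $e^{-\ell}$. Suppose also that, for some $a,b\ge0$ and every message $W$,*
$$
\mathbb E\,D(v^W,\bar v)\le a\,I(W;\theta)+b .\tag{3}
$$
*Then $\mathbb E\operatorname{reg}(z_{\bar v},v)\le CT\,\bar\Gamma(\ell a+b+1/n)$.*

Condition (3) allows $v$ to be far from $\bar v$. It only says that short messages cannot move the posterior mean very much. The proof repeatedly replaces $v$ by its posterior mean given a simulated sample. Each step preserves the optimal value, up to the learning curve, and contracts the distance to $\bar v$.

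We obtain (3) from data as follows. Let $P_i(\theta)$ be probability vectors with entries at least $e^{-\ell}$, and let the labels $y_i\sim P_i(\theta)$ be independent given $\theta$.

**Definition 2.** A law of $\theta$ is *$A$-stable on* an index set $R$ if, for every message $W$,
$$
\sum_{i\in R}\mathbb E\,\mathrm{KL}(P_i^W\|\bar P_i)\le A\,I(W;\theta)+1 .
$$

**Lemma 4 (Stabilization).** *Suppose there are at most $2n$ indices. Let $R$ contain each index with probability $(1-\frac1{4T})^T\ge\frac34$, independently of everything else. For every prior there is a randomized statistic $M$ of $R$ and the labels outside $R$, which determines $R$, with the following property. With probability at least $1-1/n$, the posterior given $M$ is $A$-stable on $R$, where $A=2100\,\ell T^3$.*

## 4 Connections with Previous Work

### 4.1 Surrogate Frameworks

Our starting point is the comparison inequality of Ciliberto et al. (2016) and CRR. Its dependence on a discrete loss is studied by Osokin et al. (2017) and Nowak-Vila et al. (2019). Cabannes et al. (2021) obtain faster rates for discrete outputs under margin conditions, and Li et al. (2022) give optimal rates for the underlying conditional mean embedding. These analyses all pass through a Hilbert space. Bello et al. (2019) give minimax lower bounds for the Hamming loss. CRR ask whether individual structured problems admit a finer analysis. Our bounds depend on the individual loss through its learning curve.

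### 4.2 Weighted Decision Rules and General Learning

Rules of the form (1) also appear in contextual optimization (Bertsimas and Kallus, 2020) and Fréchet regression (Petersen and Müller, 2019). The analyses known to us rely on uniform convergence, convexity or curvature. Shalev-Shwartz et al. (2010) showed that learnability is more general than uniform convergence.

The list in Proposition 1 adapts the compression argument of David et al. (2016) and the reduction of Hopkins et al. (2022). Lemma 2 is a two-point argument in the style of Le Cam and of Donoho and Liu (1991).

### 4.3 Information and Leverage

Stability resembles entropic independence (Anari et al., 2022). Conditioning to obtain approximate independence is the idea behind pinning lemmas (Montanari, 2008) and the decompositions of Eldan (2020). The potential used in Lemma 4 is the information bottleneck objective (Tishby et al., 1999). We learn its maximizer with a Gibbs posterior and a logarithmic transformation in the manner of Catoni (2007). Theorem 7 also uses the row reweighting of Cohen et al. (2015). We are not aware of earlier versions of Lemmas 3 and 4, or of the exponent in Corollary 9.

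## 5 Theoretical Analysis

### 5.1 Comparison Inequality

Let $\alpha(x)=\alpha(x;x_1,\dots,x_n)\in\mathbb R^n$ be any measurable weights.

**Assumption 1 (Overlap).** *There is $B\ge1$ such that, almost surely, $\rho(\cdot|x_i)\le B\rho(\cdot|x)$ whenever $\alpha_i(x)\ne0$.*

For local smoothers, this condition concerns nearby inputs only. Put $r_x=\sum_i\alpha_i(x)\rho(\cdot|x_i)-\rho(\cdot|x)$ and define
$$
\mathrm{MSE}(\alpha,\rho)=\mathbb E\left[\|\alpha(x)\|_2^2+\int\Big(\frac{dr_x}{d\rho(\cdot|x)}\Big)^2d\rho(\cdot|x)\right].
$$
The first term is the variance of the smoother in scalar regression with unit noise. The second is its largest squared bias over functions of the label that have unit conditional second moment. Neither term involves the loss.

**Theorem 5 (Comparison Inequality).** *For every loss, all weights $\alpha$, and all $B\ge1$ and $e>0$, there is an estimator $\hat f$ using $2n$ examples such that*
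$$
\mathcal E_\rho(\hat f)\le CT\;\bar\Gamma\big(B\ell^2T^3e\big)
$$
*for every $\rho$ that satisfies Assumption 1 and $\mathrm{MSE}(\alpha,\rho)\le e$.*

For an ILE loss, $\Gamma(u)\le u+3\mathsf c_\triangle\sqrt u$, and we recover the square-root dependence of CRR. For a loss with $\varepsilon(m)=O(1/m)$, the dependence is linear.

**Remark 1 (Optimality).** The lower bound in Theorem 7 uses an input space with $d$ points. There, averaging the labels observed at $x$ satisfies Assumption 1 with $B=1$ and has $\mathrm{MSE}\le2d/n$. Hence, for every loss, $\Gamma$ cannot be replaced by a function of smaller order. Moreover $\Gamma(u)\ge\varepsilon(0)u$ on $[0,1]$, so $\Gamma$ and $\bar\Gamma$ have the same order unless the problem can be solved with no data.

### 5.2 Finite Sample Bounds

Let $k$ be a kernel with $k(x,x)\le1$, separable RKHS $\mathcal F$ and covariance operator $\Sigma$. Write $d_{\rm eff}(\lambda)=\operatorname{Tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)$. Let $h_y(x)$ be the density of $\rho(\cdot|x)$ with respect to the label marginal $\rho_{\mathcal Y}$.

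**Corollary 6.** *Suppose that $h$ is bounded above and away from zero, that $\int\|h_y\|_{\mathcal F}^2\,d\rho_{\mathcal Y}(y)\le H^2$, and that $d_{\rm eff}(\lambda)\le Q\lambda^{-\gamma}$ with $\gamma\in[0,1]$. If $\varepsilon(m)=O(m^{-\beta})$ with $\beta\in(0,1]$, then some estimator attains*
$$
\mathcal E_\rho(\hat f)=\tilde O\big(n^{-\beta/(1+\gamma)}\big).
$$
*The estimator and the implicit constant depend on $\rho$ only through the assumed bounds.*

For $\beta=1/2$, this is the exponent of CRR under their basic source condition. The corollary assumes less about the loss and more about $\rho$, and it carries powers of $\ell$, so it does not contain their theorem. No smoothness of $h$ in $y$ is required.

### 5.3 Minimax Bounds without Overlap

A label may be rare at the test input and common elsewhere. Its probability is then estimated with more noise than direct sampling would produce. The next theorem bounds the resulting cost.

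**Theorem 7 (Price of Inputs).** *For every loss and every $d\ge2$,*
$$
\frac18\,\Gamma\Big(\frac dn\Big)\ \le\ \mathfrak M(n,d)\ \le\ CT\inf_{t\ge1}\left[\bar\Gamma\Big(t\,\ell^2T^4\,\frac dn\Big)+\frac1{t^2}\right].
$$

Taking $t\asymp\sqrt{T/\delta}$ shows that accuracy $\delta$ is reached once
$$n\ge C\ell^2T^5\,\frac{dm}{\sqrt\delta},$$
where $m$ is any number with $\bar\Gamma(1/m)\le c\delta/T$. The exponent $2$ in $t^{-2}$ comes from Lemma B.2. Up to logarithms, the labels whose noise is inflated by more than a factor $t$ have total probability $O(t^{-2})$.

## 6 Sharpness of the Price of Inputs

Binary classification attains the lower bound of Theorem 7, since both sides then have order $\sqrt{d/n}$. The upper bound is attained by a loss that asks the learner either to name a label that will not occur or to abstain at a small cost.

**Theorem 8.** *Let $t\ge8$ and $N\ge1$ be integers, and put $\delta=t^{-2}$. There is a loss with $Nt+1$ labels such that*
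$$
\varepsilon(m)\le\min\Big\{\delta,\ \frac{CN\log^2t}{m+1}\Big\}\quad\text{for all }m,
$$
*while $\mathfrak M(n,d)\ge\delta/64$ whenever $d\ge2t$ and $n\le dN\delta^{-3/2}/96$.*

Without inputs, about $N/\delta$ labels reach any fixed fraction of the accuracy $\delta$. With inputs, about $d/\sqrt\delta$ times as many are needed. Together, the two theorems identify the worst-case exponent.

**Corollary 9.** *Fix $\beta\in(0,1]$ and let $2\le d\le n$. Every loss with $\varepsilon(m)\le(m+1)^{-\beta}$ for all $m$ satisfies*
$$
\mathfrak M(n,d)=\tilde O\big((d/n)^{2\beta/(2+\beta)}\big).
$$
*If $d\ge9n^{1/4}$, then some such loss, with $O_\beta(n)$ labels, satisfies*
$$\mathfrak M(n,d)\ge \frac{c}{\log^2n}\,(d/n)^{2\beta/(2+\beta)}.$$

## 7 Conclusions

A reduction from structured prediction to regression needs no Hilbert geometry on the loss. Under overlap, the input-free learning curve is the comparison function. In linear models without overlap, the worst-case additional cost is a factor $1/\sqrt\delta$.

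We leave three questions open. (a) Can the dependence on $\log\mathcal N_n$ be removed from Theorems 5 and 7? Proposition 1 avoids it only at a slower rate. (b) For which losses can these bounds be attained efficiently? (c) Can the worst-case learning curve be replaced by a local one that reflects margin conditions?

# Appendix

Appendices A, B and C prove the results of Sections 3, 5 and 6, respectively.

**Setting and Notation.** For nonnegative vectors, let $\mathrm{KL}(v\|q)=\sum_y\big(v\log(v/q)-v+q\big)$. We use
$$
D(v,q)\le2\,\mathrm{KL}(v\|q),\tag{4}
$$
and, when $v\le e^\ell q$,
$$
\mathrm{KL}(v\|q)\le2\ell\,D(v,q),\qquad\sum_yv\log^2(v/q)\le3\ell\,\mathrm{KL}(v\|q).\tag{5}
$$

To check these, put $\phi(s)=s\log s-s+1$ and recall that $\ell\ge1$.

- Taylor's formula gives $\phi(s)\ge(s-1)^2/(2\max\{s,1\})$, which proves (4).
- For the first part of (5), bound $\phi$ by $(s-1)^2$ on $[0,1]$, by $(s-1)^2/2$ on $[1,3]$, and by $(s-1)\log s$ on $[3,\infty)$.
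- The second part follows from $s\log^2s\le(2+\log_+s)\phi(s)$. Write $s=e^x$. For $x\le0$, we have $\phi(s)=\int_0^{|x|}re^{-r}dr\ge x^2e^x/2$. For $x\ge0$, the claim reduces to $x-2+(2+x)e^{-x}\ge0$, which follows by differentiation.

We also use that $\operatorname{reg}(z,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_1$, and that
$$
\mathbb E\frac1{1+\mathrm{Bin}(n,p)}\le\frac1{(n+1)p}.\tag{6}
$$

## A The Learning Curve Framework

### A.1 Proof of Proposition 1

Form the list $\mathcal L$ from a rule with worst-case regret at most $\varepsilon(m)+\eta$. Then $|\mathcal L|\le n^m$.

Take an Auerbach basis $(e_j)$ of $V\cap L^1(\rho_{\mathcal X})$, modulo null functions, and put $s(x)=\sum_j|e_j(x)|$. Then $\mathbb Es(x)\le d$. Outside a single null set, $|g(x)|\le s(x)\|g\|_{L^1}$ for every $g$ in this space. Hence $\rho(\cdot|x)\le s(x)\rho_{\mathcal Y}$.

Rejection sampling therefore extracts from the first $n$ labels a subsequence of $\mathrm{Bin}(n,1/s(x))$ independent draws from $\rho(\cdot|x)$. By (6), it has fewer than $m$ elements with probability at most $ms(x)/n$. Thus
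$$
\mathbb E\min_{z\in\mathcal L}\operatorname{reg}(z,\rho(\cdot|x))\le\varepsilon(m)+\eta+md/n .
$$

On the second half of the sample, let $\alpha$ be the vector of least norm such that $\sum_i\alpha_ig(x_i)=g(x)$ for all $g\in V$. If there is none, predict arbitrarily and set $\|\alpha\|_2=\infty$. Given all inputs and the list, the weighted losses are unbiased for the conditional risks. By Hoeffding's maximal inequality, selection adds expected regret at most $\min\{1,C\|\alpha\|_2\sqrt{m\log n}\}$.

Let $h$ be the leverage score of $x$ among these $n+1$ inputs. Then $\|\alpha\|_2^2=h/(1-h)$, so $\min\{1,\|\alpha\|_2^2\}\le2h$. Exchangeability gives $\mathbb Eh\le d/(n+1)$. Apply Jensen's inequality and let $\eta\to0$. The term $md/n$ is absorbed, since the claim is trivial when it exceeds one. ∎

### A.2 Proof of Lemma 2

Let $\mathrm{Poi}(v/u)$ denote independent Poisson counts with means $v(y)/u$. Given the total count $N$, the labels, in random order, are independent draws from $v/\|v\|_1$. Let $\hat z$ apply a minimax rule for $N$ labels. Then
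$$
\mathbb E_{S\sim\mathrm{Poi}(v/u)}\operatorname{reg}(\hat z(S),v)\le\|v\|_1\,\mathbb E\,\varepsilon(N)=u\,\mathbb E[N\varepsilon(N-1)]\le(1+\|v\|_1)\Gamma(u).\tag{7}
$$
The last step uses $um\,\varepsilon(m-1)\le(1+um)\Gamma(u)$.

Write $D=D(v,q)$, $w=(v-q)\mathbf 1\{v\le2q\}$ and $\chi=\sum_yw^2/q$. Then
$$|w|\le q,\qquad \chi\le3D,\qquad\|v-q-w\|_1\le3D.$$
It therefore suffices to bound $r=\operatorname{reg}(z_q,q+w)$, and we may assume $\chi>0$.

The sum $\operatorname{reg}(z,q+w)+\operatorname{reg}(z,q-w)$ is minimized at $z_q$, so it is at least $r$ for every $z$. The two laws $\mathrm{Poi}((q\pm w)/\chi)$ have Hellinger affinity
$$
\exp\Big(-\frac1{2\chi}\sum_y\big(\sqrt{q+w}-\sqrt{q-w}\big)^2\Big)\ge e^{-1}.
$$
Their common part thus has mass at least $e^{-2}/2>1/15$. Adding (7) for the two laws gives $r/15\le4\Gamma(\chi)\le12\Gamma(D)$. Hence $\operatorname{reg}(z_q,v)\le180\Gamma(D)+3D$. ∎

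### A.3 Proof of Lemma 3

Put $u=4(\ell a+b+1/n)$ and $v_0=v$. Define a Markov chain $\theta\to S_0\to S_1\to\cdots$ by
$$
S_j\sim\mathrm{Poi}(v_j/u),\qquad v_{j+1}=\mathbb E[v\mid S_j].
$$
The Markov property gives $v_{j+1}=\mathbb E[v_j\mid S_j]$.

*The optimal value changes little.* By (7),
$$
\mathbb EL(v_{j+1})\le\mathbb E\langle v_{j+1},\triangle(\hat z(S_j),\cdot)\rangle=\mathbb E\langle v_j,\triangle(\hat z(S_j),\cdot)\rangle\le\mathbb EL(v_j)+2\Gamma(u).
$$

*The distance contracts.* Put $D_j=\mathbb ED(v_j,\bar v)$. By data processing, the formula for the divergence between Poisson laws, and (5),
$$
I(S_j;\theta)\le I(S_j;v_j)\le\frac1u\,\mathbb E\,\mathrm{KL}(v_j\|\bar v)\le\frac{2\ell}uD_j .
$$
Applying (3) to the message $S_j$ gives $D_{j+1}\le D_j/2+b$. Since $D_0\le2$, we get $D_T\le2^{1-T}+2b\le u$.

Both $v$ and $v_T$ have mean $\bar v$. Therefore
$$
\mathbb E\operatorname{reg}(z_{\bar v},v)=\mathbb E\operatorname{reg}(z_{\bar v},v_T)+\mathbb EL(v_T)-\mathbb EL(v)\le360\,\bar\Gamma(u)+2T\,\Gamma(u),
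$$
by Lemma 2 and (2). ∎

### A.4 Proof of Lemma 4

For a prior $\pi$, an index set $R$ and $A>0$, define
$$
\Phi_A(W)=\sum_{i\in R}\mathbb E\,\mathrm{KL}(P_i^W\|\bar P_i)-A\,I(W;\theta),\qquad\Psi(\pi,R,A)=\sup_W\Phi_A(W)\ge0 .
$$
Stability means $\Psi\le1$. Removing indices from $R$ cannot increase $\Psi$.

Let $\pi^W$ be the posterior and $\mathrm{Ent}$ the Shannon entropy. Then $\Phi_A(W)=\mathbb E\xi(\pi^W)-\xi(\pi)$ for the continuous function
$$\xi(\pi')=A\,\mathrm{Ent}(\pi')-\sum_{i\in R}\mathrm{Ent}(\mathbb E_{\pi'}P_i).$$
By Carathéodory's theorem, a finite-valued message attains the supremum. Following any message $U$ by an optimal message for $\pi^U$ shows that
$$
\Phi_A(U)+\mathbb E\,\Psi(\pi^U,R,A)\le\Psi(\pi,R,A).\tag{8}
$$

**One round.** Let $A\ge768\,\ell T^3$, and set
$$
A'=A\Big(1+\frac1T\Big),\qquad s=\frac1{4T},\qquad\eta=\frac1{24T\ell},\qquad\kappa=\frac1{s\eta}.
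$$
Let $G$ contain each index of $R$ independently with probability $s$. We construct a randomized statistic $U$ of $(G,(y_i)_{i\in G})$, which includes $G$, such that
$$
\mathbb E\,\Psi(\pi^U,R\setminus G,A')\le\tfrac12\Psi(\pi,R,A).\tag{9}
$$

Let $W$ attain $\Psi(\pi,R,A')$, and take it independent of $G$ and the labels given $\theta$. Write $\mu$ for its law, $I=I(W;\theta)$, and $g=\sum_{i\in R}\mathbb E\,\mathrm{KL}(P_i^W\|\bar P_i)$. Since $g-A'I\ge0$ and $g-AI\le\Psi(\pi,R,A)$,
$$
I\le g/A',\qquad g\le(T+1)\Psi(\pi,R,A).\tag{10}
$$

For each value $w$ of $W$, let $f_{w,i}=\log(P_i^w/\bar P_i)$, so that $|f_{w,i}|\le\ell$. Define
$$
F(w,\theta)=\sum_{i\in R}\langle P_i(\theta),f_{w,i}\rangle,\qquad\hat F(w)=\kappa\sum_{i\in G}\log\big(1+\eta f_{w,i}(y_i)\big).
$$
Draw $\tilde W$ from the data-dependent distribution
$$Q(w)\propto\mu(w)\exp\big(\hat F(w)/(A'+\kappa)\big).$$
Set $U=(G,\tilde W)$ and $\tilde I=\mathbb E\,\mathrm{KL}(Q\|\mu)$. We need three estimates.

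First, $Q$ maximizes $\langle Q,\hat F\rangle-(A'+\kappa)\mathrm{KL}(Q\|\mu)$. Compare it with the conditional law of $W$ given $\theta$ and take expectations. Using (5) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$
\mathbb E\hat F(\tilde W)-(A'+\kappa)\tilde I\ \ge\ \mathbb E\hat F(W)-(A'+\kappa)I\ \ge\ g-3\eta\ell g-(A'+\kappa)I.\tag{11}
$$

Second, independence gives, for each fixed $w$,
$$
\mathbb E\big[e^{\hat F(w)/\kappa}\mid\theta\big]=\prod_{i\in R}\big(1+s\eta\langle P_i,f_{w,i}\rangle\big)\le e^{F(w,\theta)/\kappa}.
$$
Apply the Donsker–Varadhan inequality $\langle Q,h\rangle\le\mathrm{KL}(Q\|\mu)+\log\langle\mu,e^h\rangle$ to $h=(\hat F-F(\cdot,\theta))/\kappa$. By Jensen's inequality,
$$
\mathbb E\hat F(\tilde W)\le\mathbb EF(\tilde W,\theta)+\kappa\tilde I.\tag{12}
$$

Third, $\mathrm{KL}(P_i^U\|\bar P_i)\ge\langle P_i^U,f_{\tilde W,i}\rangle$, because the difference is itself a divergence. Since $G$ is independent of $\theta$, data processing gives $I(U;\theta)=I(\tilde W;\theta\mid G)\le\tilde I$. Hence
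$$
\Phi_{A'}(U)\ge\mathbb EF(\tilde W,\theta)-A'\tilde I.\tag{13}
$$

Combining (11)–(13) yields $\Phi_{A'}(U)\ge\Psi(\pi,R,A')-3\eta\ell g-\kappa I$. Our choice of constants gives $3\eta\ell=1/(8T)$ and $\kappa/A'\le1/(8T)$. By (8) and (10),
$$
\mathbb E\,\Psi(\pi^U,R,A')\le\frac g{4T}\le\frac12\Psi(\pi,R,A),
$$
which implies (9).

**Iteration.** Start with all indices and $A=768\,\ell T^3$, so that $\Psi\le2n\ell$. Perform $T$ rounds, each with the current posterior, the remaining indices and the current value of $A$. Given $\theta$ and the earlier statistics, the remaining labels are still independent with laws $P_i(\theta)$, so (9) applies in every round.

Let $M$ collect the $T$ statistics. The final index set has the stated distribution, and the final value of $A$ is at most $768(1+1/T)^T\ell T^3\le2100\,\ell T^3$. The final potential has expectation at most $2^{-T}\cdot2n\ell\le1/n$. Markov's inequality completes the proof. ∎

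## B Comparison Inequality and Minimax Bounds

### B.1 Two Reductions

**Discretization.** We make three changes.

1. Replace each label by a fixed representative of its cell, in a partition of size $\mathcal N_n$.
2. Replace $\mathcal Z$ by a finite subset whose loss vectors form a $1/n$-net in the supremum norm.
3. With probability $1/n$, replace each label by a uniformly random representative.

Regrets change by $O(1/n)$, and $\Gamma$ increases by at most $1/n$. All conditional probabilities are now at least $e^{-\ell}$.

The operations on labels amount to applying a fixed Markov kernel. This preserves linear models and Assumption 1, and by Cauchy–Schwarz it does not increase $\mathrm{MSE}$. Also,
$$\mathrm{MSE}\ge\min_\sigma\{\sigma^2/n+(\sigma-1)^2\}=1/(n+1),$$
as one sees by taking $\sigma=\sum_i\alpha_i$. Since $\bar\Gamma(u)\ge u$, additive errors $O(T/n)$ are absorbed in both upper bounds. We therefore prove them in the finite setting.

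**From priors to estimators.** Consider a decision problem with finitely many observations and actions, a compact parameter set, and risk continuous in $\theta$. Let $\omega(\theta)$ be continuous. Suppose that, for every finitely supported prior, some rule has Bayes risk at most $\mathbb E\,\omega(\theta)$. By the minimax theorem and compactness of the set of randomized rules, a single rule has risk at most $\omega(\theta)$ for every $\theta$.

We use this fact conditionally on the inputs. The conditions on the rule are semialgebraic in finitely many measurable functions of the inputs, so the rule can be selected measurably.

### B.2 Proofs of Theorem 5 and Corollary 6

Fix the test input $x_0$ and the training inputs $x_1,\dots,x_{2n}$. For an $n$-element set $J$ of training indices, let $\alpha^J$ be the weights computed from those inputs.

The parameter is an array $\theta=(P_0,\dots,P_{2n})$ of probability vectors with entries at least $e^{-\ell}$. We require $P_j\le BP_0$ whenever $\alpha_j^J\ne0$ for some $J$. This set is compact, and it almost surely contains the true array. Put
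$$
r=\sum_{j\in J}\alpha_j^JP_j-P_0,\qquad\chi_J(\theta)=\sum_y\frac{r(y)^2}{P_0(y)} .
$$

Given a prior, apply Lemma 4. By Hoeffding's inequality, outside an event of probability at most $1/n+e^{-n/4}$, the posterior is stable and $|R|\ge n$. In that case, let $J$ consist of the first $n$ indices of $R$, and work under the posterior.

For every message $W$,
$$
P_0^W-\bar P_0=\sum_{j\in J}\alpha_j^J(P_j^W-\bar P_j)-(r^W-\bar r).
$$
Posterior means inherit the overlap inequalities. Two applications of Cauchy–Schwarz give
$$
D(P_0^W,\bar P_0)\le2B\|\alpha^J\|_2^2\sum_{j\in J}D(P_j^W,\bar P_j)+2\sum_y\Big(\frac{(r^W)^2}{P_0^W}+\frac{\bar r^2}{\bar P_0}\Big).
$$
Now use (4), stability, and joint convexity of $(r,p)\mapsto r^2/p$. They show that (3) holds for $v=P_0$, with
$$
a=4AB\|\alpha^J\|_2^2,\qquad b=4B\|\alpha^J\|_2^2+4\,\mathbb E[\chi_J\mid M].
$$

Put $u=B\ell^2T^3e$. By Lemma 3 and (2), the Bayes risk is at most the prior mean of
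$$
\omega(\theta)=CT\,\bar\Gamma(u)\Big(1+\frac{\mathbb E_J\big[\|\alpha^J\|_2^2+\chi_J(\theta)\big]}e\Big).
$$
Here $J$ is distributed conditionally on $|R|\ge n$, and its law does not depend on the prior or the inputs. Section B.1 gives a rule with risk at most $\omega(\theta)$ for every $\theta$. Finally, average over the inputs. For each $J$, the bracketed quantity has mean $\mathrm{MSE}(\alpha,\rho)\le e$. This proves Theorem 5. ∎

For Corollary 6, take kernel ridge weights with $\lambda\ge1/n$. We use Theorem 1 of Mourtada and Rosasco (2022), in its Hilbert space form. For a regression function $f\in\mathcal F$ and noise variance at most $\sigma^2$, it bounds the expected squared prediction error by
$$4\lambda\|f\|_{\mathcal F}^2+2\sigma^2d_{\rm eff}(\lambda)/n.$$
Apply it once with $f=0$ and unit noise, and once with each $f=h_y$ and no noise. If $B_0^{-1}\le h\le B_0$, then Assumption 1 holds with $B=B_0^2$, and
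$$
\mathrm{MSE}\le2d_{\rm eff}(\lambda)/n+4B_0H^2\lambda .
$$
Choose $\lambda=n^{-1/(1+\gamma)}$ and apply Theorem 5. ∎

### B.3 A Sensitivity Bound for Subspaces

The *coherence* of a subspace $U\subseteq\mathbb R^R$ is the largest diagonal entry of its orthogonal projection. Equivalently, it is the least $u$ such that $\|g\|_\infty^2\le u\|g\|_2^2$ for all $g\in U$. Products of vectors are taken coordinatewise.

**Lemma B.1** (Cohen et al., 2015, Lemma 1). *If $\dim U\le d$ and $u>0$, there is $w\in[0,1]^R$ with at most $d/u$ entries different from $1$ such that $wU$ has coherence at most $u$.*

**Lemma B.2.** *Let $V\subseteq\mathbb R^R$ have dimension at most $d$, and let $u>0$. There is a set $E$ with $|E|\le d/u$ for which the following holds. For every $q\in(0,\infty)^R$ and $t\ge1$, there is a set $E'$ with $\sum_{i\in E'}q_i\le4\|q\|_1/t^2$ such that*
$$
\frac{g_i^2}{q_i+|g_i|}\le324\,tu\sum_{j\in R}\frac{g_j^2}{q_j+|g_j|}\qquad\text{for all }g\in V,\ i\notin E\cup E'.
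$$

*Proof.* Apply Lemma B.1 to $V$, and put $E=\{i:w_i\ne1\}$ and $U=wV$. For $i\notin E$, replacing $g$ by $wg$ preserves the left side and does not increase the right side. It is thus enough to treat $g\in U$. Set $\Lambda=tu$.

The quadratic form $\sum_jq_jg_j^2$ on $U$ has trace at most $u\|q\|_1$. For $\tau\in2^{\mathbb Z}$, let $r_\tau$ be the number of its eigenvalues that exceed $t\tau$. Summing a geometric series for each eigenvalue gives
$$
\sum_\tau\tau r_\tau\le2u\|q\|_1/t.\tag{14}
$$

Fix $\tau$. Let $U_0$ be the span of the remaining eigenvectors, and let $c_j=\sqrt{\tau/(\tau+q_j)}$. For $g\in U_0$,
$$
\|g\|_2^4\le\|cg\|_2^2\sum_j(1+q_j/\tau)g_j^2\le(1+t)\|cg\|_2^2\|g\|_2^2 .
$$
Hence $cU_0$ has coherence at most $2\Lambda$. Let $U_1$ be its orthogonal complement in $cU$, which has dimension $r_\tau$. Apply Lemma B.1 to $U_1$ with the bound $\Lambda$. This gives weights $w'$ that differ from $1$ only on a set $E_\tau$ of size at most $r_\tau/\Lambda$.

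Fix $i\notin E_\tau$. Let $\Pi'$ and $\Pi_0$ be the projections onto $w'U_1$ and $cU_0$. The vector $b_j=w'_j\Pi'_{ij}$ satisfies $\langle b,f\rangle=f_i$ for $f\in U_1$, with $\|b\|_2\le\sqrt\Lambda$ and $\|b\|_\infty\le\Lambda$. With $e_i$ the $i$-th basis vector, put
$$a=b+\Pi_0(e_i-b).$$
Then $\langle a,f\rangle=f_i$ for all $f\in cU$. The correction $\Pi_0(e_i-b)$ has Euclidean norm at most $(1+\sqrt2)\sqrt\Lambda$ and lies in a space of coherence at most $2\Lambda$. Therefore
$$
\|a\|_2\le3.5\sqrt\Lambda,\qquad\|a\|_\infty\le5\Lambda .
$$

Let $g\in U$ and $S=\sum_jg_j^2/(q_j+|g_j|)$. Split the sum $c_ig_i=\langle a,cg\rangle$ according to whether $|g_j|\le q_j$. Over those indices, $\sum c_j^2g_j^2\le2\tau S$. Over the others, $\sum|g_j|\le2S$. If $\tau\le q_i<2\tau$, then $c_i\ge1/\sqrt3$, and so
$$
|g_i|\le9\sqrt{\Lambda q_iS}+18\Lambda S .
$$
Thus either $g_i^2/q_i\le324\Lambda S$ or $|g_i|\le36\Lambda S$. In both cases the claimed inequality holds.

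Finally, let $E'=\bigcup_\tau\{i\in E_\tau:\tau\le q_i<2\tau\}$. By (14), its $q$-mass is at most $\sum_\tau2\tau r_\tau/\Lambda\le4\|q\|_1/t^2$. ∎

### B.4 Proof of Theorem 7

**Upper bound.** Fix $t\ge1$ and $n+1$ inputs. The parameter is an array $(P_i)$ of probability vectors with entries at least $e^{-\ell}$. For each $y$, we require $(P_i(y))_i$ to lie in the restriction of $V$ to these inputs.

Consider an auxiliary problem. A set $R$ is drawn as in Lemma 4. The rule sees the labels outside $R$, outputs $z_i$ for each $i\in R$, and pays $\frac1{n+1}\sum_{i\in R}\operatorname{reg}(z_i,P_i)$.

Given a prior, apply Lemma 4. Unstable posteriors cost at most $1/n$ in total, so fix a stable one. For $k=1,\dots,T$, apply Lemma B.2 on $R$ with $u_k=2^kd/n$. This gives sets $E_k$ with $|E_k|\le n2^{-k}$; in particular, $E_T$ is empty. Let $k(i)$ be the least $k$ such that $i\notin E_k$. Since $k(i)=k\ge2$ implies $i\in E_{k-1}$,
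$$
\sum_{i\in R}u_{k(i)}\le3dT.\tag{15}
$$

For each $k$ and $y$, let $E'_{k,y}$ be the second exceptional set of Lemma B.2, for $q=(\bar P_j(y))_{j\in R}$. Define
$$v_i(y)=P_i(y)\,\mathbf 1\{i\notin E'_{k(i),y}\}.$$
The expected mass discarded is
$$
\sum_{i\in R}\mathbb E\|P_i-v_i\|_1\le\sum_{k,y}\frac4{t^2}\sum_{j\in R}\bar P_j(y)\le\frac{4T(n+1)}{t^2}.\tag{16}
$$

For any message $W$ and label $y$, the vector $g_j=P_j^W(y)-\bar P_j(y)$ lies in the restriction of $V$. Moreover, $P_j^W(y)+\bar P_j(y)$ is within a factor $2$ of $\bar P_j(y)+|g_j|$. Sum Lemma B.2 over the retained labels, then use (4) and stability:
$$
\mathbb ED(v_i^W,\bar v_i)\le Ctu_{k(i)}\sum_{j\in R}\mathbb ED(P_j^W,\bar P_j)\le Ctu_{k(i)}\big(A\,I(W;\theta)+1\big).
$$
By Lemma 3, the output $z_i=z_{\bar v_i}$ satisfies
$$
\mathbb E\operatorname{reg}(z_i,P_i)\le CT\,\bar\Gamma\big(t\ell^2T^3u_{k(i)}\big)+\mathbb E\|P_i-v_i\|_1 .
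$$
Average over $i$, using (2), (15) and (16). The Bayes risk of the auxiliary problem is at most $CT\big[\bar\Gamma(t\ell^2T^4d/n)+t^{-2}\big]$. By Section B.1, a single rule attains this bound for every parameter.

To predict at a fresh input, draw $R$ and an independent uniform index $i\in\{1,\dots,n+1\}$, conditioned on $i\in R$. Put the test input in position $i$ and the training examples in the other positions. Return $z_i$; the rule does not need the missing label. The inputs are i.i.d. and $\mathbb P(i\in R)\ge3/4$, so the excess risk is at most $4/3$ times the bound above.

**Lower bound.** Fix $m\ge1$ and $\eta>0$. Apply the first two discretization steps of Section B.1 at a sufficiently fine precision, and then the minimax theorem. This gives a finitely supported prior under which every rule using $m-1$ labels has regret at least $\varepsilon(m-1)-\eta$.

Take $\mathcal X=\{0,\dots,d-1\}$ and $V=\mathbb R^{\mathcal X}$. Give each nonzero input probability $p=\min\{1/d,\,m/(2n)\}$, and give the remaining mass to $0$. Draw the conditional distributions independently from the prior.

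By Markov's inequality, a given nonzero input occurs at most $m-1$ times with probability at least $1/2$. Labels at other inputs carry no information about its conditional distribution. Letting $\eta\to0$ gives
$$
\mathfrak M(n,d)\ge\tfrac12(d-1)\,p\,\varepsilon(m-1)\ge\tfrac18\min\{1,md/n\}\,\varepsilon(m-1).
$$
Take the supremum over $m$. ∎

## C Sharpness of the Price of Inputs

### C.1 Proof of Theorem 8

Let $\mathcal Y=\{0\}\cup([N]\times[t])$. An output assigns to each block $b\in[N]$ a probability vector $z_b$ on $[t]\cup\{*\}$, where $*$ means abstention. With $\lambda=\delta/(32\log(t+1))$, define $\triangle(z,0)=0$ and
$$
2\triangle(z,(b,j))=z_b(j)+\delta z_b(*)+\lambda\,\mathrm{KL}(z_b\|\mathrm{unif}).
$$
The last term lies in $[0,\delta/32]$. Regret is additive over blocks.

**The learning curve.** Always abstaining gives $\varepsilon(m)\le\delta$.

For the other bound, first consider one block with $m$ labels drawn from a distribution $p$ on $[t]$. If $m<\delta^{-1}\log t$, abstain. Otherwise, put $l=(p_1,\dots,p_t,\delta)$ and let $\hat l$ be its empirical version. Let $z^*$ minimize $\langle z,l\rangle+\lambda\mathrm{KL}(z\|\mathrm{unif})$, and let $\hat z$ be the minimizer with $\hat l$ in place of $l$. Comparison with abstention gives $\langle z^*,l\rangle\le2\delta$ and $\langle\hat z,\hat l\rangle\le2\delta$.

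The regret of $\hat z$ is at most
$$
X:=\langle\hat z-z^*,l-\hat l\rangle=\lambda\big(\mathrm{KL}(\hat z\|z^*)+\mathrm{KL}(z^*\|\hat z)\big).
$$
By (4), $X\ge\lambda D(\hat z,z^*)$. By Cauchy–Schwarz, $X^2\le D(\hat z,z^*)\,\langle\hat z+z^*,(l-\hat l)^2\rangle$. Hence
$$X\le\lambda^{-1}\langle\hat z+z^*,(l-\hat l)^2\rangle.$$

Bernstein's inequality shows that, with probability at least $1-2te^{-s}$,
$$
(\hat p_j-p_j)^2\le C\,\frac sm\Big(\min\{p_j,\hat p_j\}+\frac sm\Big)\quad\text{for all }j.
$$
On this event, $X\le C\lambda^{-1}(s/m)(\delta+s/m)$. Integrating the tail gives $\mathbb EX\le C\log^2t/m$. Thus, for every $m\ge0$, the regret in one block is at most $C\log^2t/(m+1)$.

Now treat the blocks separately. By (6), a block of probability $w>0$ contributes at most $w\cdot C\log^2t/((m+1)w)$. Summing over blocks proves the bound on $\varepsilon$.

**The linear model.** Let the input $(j,s)$ be uniform on $[t]\times[d-t]$. Let $V$ consist of the functions $a(j)+a'(s)$, so that $\dim V\le d$. For independent uniform bits $\sigma_{b,i,s}\in\{0,1\}$, set
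$$
\rho\big((b,i)\mid j,s\big)=\frac1N\Big(\frac{\mathbf 1\{i\ne j\}}{2t}+2\delta\,\sigma_{b,i,s}\Big).
$$
The remaining mass, which is at least $1/4$, goes to label $0$. Then $\rho\in\mathcal P(V)$.

Consider first the loss $2\triangle$ with its last term removed. Each $z_b$ then acts as a randomized choice from $[t]\cup\{*\}$. At input $(j,s)$, the expected costs in block $b$ are:

- $2\delta\sigma_{b,j,s}/N$ for choosing $j$;
- at least $1/(2tN)$ for choosing any $i\ne j$;
- between $\delta/(4N)$ and $\delta/N$ for abstaining.

Read the choice of $j$ as a guess that $\sigma_{b,j,s}=0$, and any other choice as the opposite guess. A wrong guess has regret at least $\delta/(4N)$.

Flipping $\sigma_{b,j,s}$ affects only the inputs with second coordinate $s$, and only the labels $(b,j)$ and $0$. For one example, the squared Hellinger distance $\sum(\sqrt\rho-\sqrt{\rho'})^2$ is at most
$$
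\frac1{d-t}\Big(\frac1t\cdot\frac{2\delta}N+\frac{8\delta^2t}N+\frac{16\delta^2}{N^2}\Big)\le\frac{24}{dNt^3}.
$$
The three terms come from label $(b,j)$ at input $(j,s)$, the same label at the other inputs, and label $0$.

For $n\le dNt^3/96$, the two laws of the training set are therefore at total variation distance at most $1/2$. Each guess is wrong with probability at least $1/4$. Summing over blocks and averaging over inputs gives Bayes regret at least $\delta/16$. Restoring the last term changes regrets by at most $\delta/32$. Dividing by two yields $\mathfrak M(n,d)\ge\delta/64$. ∎

### C.2 Proof of Corollary 9

The hypothesis gives $\bar\Gamma(u)\le2u^\beta$ for $u\le1$. The upper bound follows from Theorem 7 with $t=(n/d)^{\beta/(2+\beta)}$, using (2) to extract the logarithmic factors.

For the lower bound, apply Theorem 8 with
$$
t=\big\lceil8(n/d)^{\beta/(2+\beta)}\big\rceil,\qquad N=\big\lceil t^{2/\beta-2}\big\rceil .
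$$
Then $Nt^3\ge96n/d$ and $Nt=O_\beta(n)$. Also, $2t\le18(n/d)^{1/3}\le d$, because $d\ge9n^{1/4}$.

Since $N/\delta\le2t^{2/\beta}$,
$$
\varepsilon(m)\le C\log^2t\cdot\delta\Big(\frac N{\delta(m+1)}\Big)^\beta\le2C\log^2t\,(m+1)^{-\beta}.
$$
Divide the loss by $2C\log^2t$. It now satisfies the hypothesis, and its minimax risk is at least $c\,t^{-2}/\log^2t$, which proves the claim. ∎
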